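# When Does More Masking Connect the Mask Graph? Sharp Laws Across Mask Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked pretraining (MPT) can be analyzed through the mask graph, which joins each unmasked view to its complementary masked view. Zhang et al. (2026) attribute the benefit of high mask ratios to better connectivity of this graph, and prove the improvement in a toy model. In this paper, we ask how the spectrum can vary with the mask ratio when the data distribution is held fixed. For patches that are i.i.d. given a latent variable, we prove an inequality that links each eigenvalue at any two ratios, and we show that it is the only constraint on the curve of that eigenvalue. It yields a sharp threshold: eigenvalues close to one are guaranteed not to exceed their values at 50% masking exactly when the ratio is above 75%. In contrast, the sum of squared residual eigenvalues can follow any nonnegative curve symmetric about 50%, even for such data. For unrestricted data, the whole spectrum can be prescribed separately for every pair of complementary masks. For Gaussian data, we prove a quadratic law for the relaxation time and show that it is complete up to scale.

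## 1 Introduction

Masked pretraining learns representations by hiding part of each sample and predicting it from the rest. Its main design parameter is the mask ratio $\rho$, which is set as high as 75% in the Masked Autoencoder (He et al., 2022).

Zhang et al. (2022, 2026) explain this choice with a spectral argument. Two unmasked views that share a masked view form an implicit positive pair, and these pairs define an augmentation graph. Their downstream analysis involves a label error and the residual eigenvalues $\sum_{i>k}\lambda_i^2$ of this graph. Raising $\rho$ is thought to increase the first quantity and decrease the second. In their two-class toy model with $K$ patches and a fraction $r$ of shared patches, the only nontrivial eigenvalue is

$$\lambda_2=(1-r^{\rho K})(1-r^{(1-\rho)K}),$$

which does decrease for $\rho>1/2$.

However, a larger ratio shrinks one view while enlarging the other. The data processing inequality therefore gives no comparison between two ratios. This raises a basic question: *which curves can the spectrum of a single data distribution trace as the mask ratio varies?*

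We answer this question for three classes of data, each time with matching constraints and constructions. After reviewing related work in Section 2 and fixing notation in Section 3, we proceed as follows.

- In Section 4, we characterize the curve of each eigenvalue for conditionally i.i.d. patches, a class that contains the toy model. For nearly disconnected graphs, moving from ratio $1/2$ to $\rho$ multiplies the spectral gap by $1/(4(1-\rho))$ in the worst case. The break-even ratio is thus $3/4$.
- In Section 5, we show that residual eigenvalues obey no law beyond the symmetry $\rho\leftrightarrow1-\rho$, even within this class. For unrestricted data, the same holds for the entire spectrum.
- In Section 6, we characterize the relaxation time curves of Gaussian data up to scale.

## 2 Related Work

Our results connect the theory of masking to the classical study of maximal correlation.

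*Theoretical Analyses of the Mask Ratio.* HaoChen et al. (2021) introduce augmentation graphs for contrastive learning, and Zhang et al. (2022, 2026) develop the mask graph studied here. Zhai et al. (2024) compare masking schemes through a complexity measure of the kernel between a sample and its view. Kong et al. (2023) relate the ratio to the level of the latent variables identified, and Cai and Shi (2026) study identifiability under mask schedules. Li et al. (2024) prove that larger masks improve the statistical efficiency of pseudolikelihood. Dong et al. (2025) and Medina Moreira et al. (2026) analyze the ratio in high-dimensional linear and shallow models. The closest result to ours is the toy-model calculation of Zhang et al. (2026, Section 6.2). To our knowledge, no earlier work gives a general comparison of mask graph spectra across ratios or characterizes the possible curves.

*Maximal Correlation.* The eigenvalue $\lambda_2$ is the squared maximal correlation of the two views. It is also the convergence rate of the two-block Gibbs sampler (Liu et al., 1994). Dembo et al. (2001), Madiman and Barron (2007) and Chang and Chen (2024) obtain sharp results for *overlapping* collections of *independent* variables. Our views are disjoint and dependent, but we use the same variance inequalities, which go back to Hoeffding (1948) and Efron and Stein (1981). Constructions with prescribed dependence coefficients have a long history for stationary processes (Bradley, 2007). Finally, the average Shannon information between the two views is always concave in the ratio and largest at $1/2$ (Han, 1978). Section 5 shows that the spectrum has no such property.

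## 3 Mathematical Formulation

A sample $X=(X_1,\dots,X_K)$ consists of $K\ge3$ patches. Except in Section 6, patches take values in a finite vocabulary. A mask is a nonempty proper subset $S\subset[K]$ of visible positions. Its ratio is $\rho=1-|S|/K$, and its two views are $X_S$ and $X_{S^c}$.

*The Spectrum of the Mask Graph.* Define

$$B_S:L^2(X_S)\to L^2(X_{S^c}),\qquad B_Sf=\mathbb E[f(X_S)\mid X_{S^c}].$$

In the natural orthonormal bases, its entry at a pair of views $(u,v)$ is $p(u,v)/\sqrt{p(u)p(v)}$. Thus $B_S$ is the normalized adjacency matrix of the mask graph, and $B_S^*B_S$ is that of the augmentation graph. We write

$$1=\lambda_1(S)\ge\lambda_2(S)\ge\cdots\ge0,\qquad R_k(S)=\sum_{i>k}\lambda_i(S)^2$$

for the eigenvalues of $B_S^*B_S$, padded with zeros, and for their residual sum. Smaller values mean better connectivity. Since $B_{S^c}=B_S^*$, we always have $\lambda_i(S)=\lambda_i(S^c)$.

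As in the toy-model calculation, we treat one mask at a time. If the mask is random and views record their positions, the full graph is the disjoint union of these graphs.

**Definition 1.** A *latent model* is a distribution whose patches are i.i.d. conditionally on some random variable $\theta$.

No restriction is placed on $\theta$. The toy model is an example after relabeling the patches at each position. Another example is obtained from any image distribution: let $\theta$ be the image, and crop the $K$ patches at independent uniform locations.

For a latent model, the spectrum depends only on $n=|S|$, so we write $\lambda_i(n)$ and $R_k(n)$. By symmetry it suffices to consider $1\le n\le h:=\lfloor K/2\rfloor$. A smaller $n$ then means heavier masking.

## 4 Latent Models Have a Sharp Threshold at 75% Masking

In Section 4.1, we compare the spectra at two ratios. In Section 4.2, we show that this comparison is complete. In Section 4.3, we derive the threshold. Full proofs of all results are in Appendix A.

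### 4.1 A Law for Every Eigenvalue

For $c\ge1$, $x\in[0,1]$ and $1\le n<m\le h$, let

$$\phi_c(x)=\frac{cx}{1-x+cx},\qquad F_{n,m}(x)=\phi_{m/n}(x)\,\phi_{(K-m)/n}(x).$$

The map $\phi_c$ multiplies the odds $x/(1-x)$ by $c$.

**Theorem 2.** *In every latent model, for all $i\ge1$ and $1\le n<m\le h$,*

$$\lambda_i(m)\ge F_{n,m}(\lambda_i(n)).\tag{1}$$

*Proof Sketch.* A feature of $n$ patches that is predictable from the other view must be at least as predictable from $\theta$. Averaging it over the sub-views of $t$ patches keeps its dependence on $\theta$ and divides its conditional variance by at least $t/n$. We do this in both views of the more balanced mask, with $t=m$ and $t=K-m$.

Since $F_{n,m}$ is increasing, good connectivity at a moderate ratio gives a quantitative guarantee at every higher ratio. The guarantee does not depend on the vocabulary or on the latent space.

### 4.2 The Law Is Complete

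One might expect further constraints, for example between three ratios. The next theorem shows that the curve of an eigenvalue satisfies no others.

**Theorem 3.** *Fix $i\ge2$. A vector $(\ell_1,\dots,\ell_h)\in[0,1]^h$ is a limit of curves $(\lambda_i(1),\dots,\lambda_i(h))$ of latent models if and only if*

$$\ell_m\ge F_{n,m}(\ell_n)\qquad\text{for all }1\le n<m\le h.$$

*Proof Sketch.* For each $j<K/2$, we hide coin flips of unknown bias in the patches by secret sharing. Fewer than $j$ patches reveal nothing about the bias. From $j$ patches on, each patch unlocks one flip, and $K-j$ patches unlock enough flips to estimate the bias accurately. The difficulty is that a shared key would itself create eigenvalues close to one. We therefore give every small set of locations its own key, and prove that the keys contribute almost nothing in operator norm. Independent copies of these models then produce any admissible curve.

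### 4.3 The Threshold Ratio

We now compare heavy masking with balanced masking.

**Corollary 4.** *Let $K$ be even, $i\ge2$ and $\rho=1-n/K>1/2$. Define*

$$\lambda^*(\rho)=\Big(\frac{2-2\rho}{2\rho-1}\Big)^2.$$

*(a) In every latent model, $\lambda_i(n)\ge\lambda^*(\rho)$ implies $\lambda_i(n)\le\lambda_i(K/2)$.*

*(b) For every $0<x<\min\{1,\lambda^*(\rho)\}$, there are latent models in which $\lambda_i(n)$ tends to $x$ and $\lambda_i(K/2)$ tends to a strictly smaller value.*

*(c) With the infimum taken over latent models satisfying $0<1-\lambda_i(K/2)<\varepsilon$,*

$$\lim_{\varepsilon\to0}\ \inf\ \frac{1-\lambda_i(n)}{1-\lambda_i(K/2)}=\frac1{4(1-\rho)}.$$

Note that $\lambda^*(\rho)<1$ exactly when $\rho>3/4$. Some values are listed below.

| Mask ratio $\rho$ | 60% | 75% | 80% | 90% |
|---|---|---|---|---|
| Worst-case gap factor in (c) | $5/8$ | $1$ | $5/4$ | $5/2$ |
| Values of $\lambda_i(n)$ in $(0,1)$ covered by (a) | none | none | $\ge4/9$ | $\ge1/16$ |

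*Theoretical Insights.* Eigenvalues close to one correspond to nearly isolated clusters of views. For ratios strictly between 50% and 75%, heavier masking can isolate these clusters further. Above 75% it cannot. This is a worst-case statement about connectivity, and we do not claim that it explains the empirically best ratio of the Masked Autoencoder.

## 5 Residual Eigenvalues Can Follow Any Curve

Theorem 2 controls large eigenvalues well, but $F_{n,m}(x)$ is only of order $x^2$ for small $x$. In Section 5.1, we show that small eigenvalues can make the residual sum arbitrary. In Section 5.2, we remove the latent assumption.

### 5.1 Latent Models

**Theorem 5.** *(a) For each $1\le j\le h$, there is a sequence of latent models with two classes and $K+1$ patch values such that $0<\lambda_2(j)\to0$ and*

$$\lambda_2(n)/\lambda_2(j)\to0\qquad\text{for every }n\le h,\ n\ne j.$$

*(b) For every $k\ge1$, $r_1,\dots,r_h\ge0$ and $\varepsilon>0$, some latent model has $|R_k(n)-r_n|<\varepsilon$ for all $n\le h$. If $k\ge2$, the model can also carry a balanced binary label that is determined by every single patch.*

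The models in (a) have the same two-class structure as the toy model, but unequal class and patch frequencies. This suffices to move the worst-connected ratio to any position.

In (b), the label error is zero at every ratio. A weighted sum of label error and residual eigenvalues, such as the surrogate of Zhang et al. (2026, Section 6.3), can therefore approximate any nonnegative symmetric curve. Its U shape is a property of particular data and does not follow from masking alone.

### 5.2 Unrestricted Data

**Theorem 6.** *Let $\varepsilon>0$.*

*(a) For each mask $S$, let $\Lambda_1(S)\ge\Lambda_2(S)\ge\cdots$ be a finitely supported sequence in $[0,1]$, with $\Lambda(S)=\Lambda(S^c)$. Then some distribution satisfies*

$$\sum_{i\ge1}|\lambda_{i+1}(S)-\Lambda_i(S)|<\varepsilon\qquad\text{for all }S.$$

*(b) Fix $i\ge2$ and numbers $\ell_S=\ell_{S^c}\in[0,1]$. Then some distribution in which every view is uniformly distributed satisfies $|\lambda_i(S)-\ell_S|<\varepsilon$ for all $S$.*

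Hence symmetry is the only closed constraint linking the spectra of different masks. For instance, the views can be almost independent at every ratio except 25% and 75%, where the graph has a prescribed number of nearly isolated clusters. The construction for (a) uses rare views. Part (b) shows that a single eigenvalue can be prescribed without them.

## 6 Gaussian Data Obey a Quadratic Law

Latent models treat all positions alike. To allow arbitrary spatial correlations, we now let the patches be jointly Gaussian vectors, of any finite dimensions, with nonsingular joint covariance. In this case, $\lambda_2(S)$ is the square of the largest linear canonical correlation between $X_S$ and $X_{S^c}$ (Kolmogorov and Rozanov, 1960). Define

$$\kappa(S)=\frac{\lambda_2(S)}{1-\lambda_2(S)},\qquad \kappa(n)=\mathbb E_{|S|=n}\,\kappa(S).$$

The random walk on the augmentation graph has relaxation time $1+\kappa(S)$.

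**Theorem 7.** *For Gaussian data, $\kappa(n)=\kappa(K-n)$, and $\kappa(n)/n^2$ is nonincreasing on $1\le n\le K-1$. Conversely, for every positive sequence $(r_n)$ with these two properties, there are Gaussian distributions indexed by $L\to\infty$ such that $\kappa(S)/L^2\to r_{|S|}$ for all $S$.*

For even $K$ and $\rho=1-n/K\ge1/2$, this gives

$$4(1-\rho)^2\,\kappa(K/2)\le\kappa(n)\le4\rho^2\,\kappa(K/2).$$

Both constants are sharp, as shown by $r_n=\min(n,K-n)^2$ and $r_n=\max(n,K-n)^2$. Moving from 50% to 75% masking thus multiplies $\kappa$ by a factor between $1/4$ and $9/4$, whatever the covariance.

## 7 Conclusion

We determined how the connectivity of the mask graph can depend on the mask ratio. In latent models, each eigenvalue obeys one sharp family of inequalities, which guarantees an improvement for eigenvalues near one exactly above 75% masking. Gaussian data obey a quadratic law. Residual sums in latent models, and full spectra in general, are constrained only by symmetry. All of these results concern population graphs, and several constructions use large vocabularies. We do not know whether a fixed small vocabulary lowers the threshold.

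## Appendix A. Proofs

Norms and inner products of random variables are those of $L^2$. The *product* of several distributions is obtained by drawing independent samples from them and concatenating their patches position by position. Products of latent models are latent models, and products of Gaussian distributions are Gaussian.

The operator $B_S$ of a product is the tensor product of the operators of its factors, so eigenvalues multiply. We use three consequences.

- **(P1)** The value $\lambda_2(S)$ of a product is the maximum over its factors (Csáki and Fischer, 1963).
- **(P2)** The product of $i-1$ copies of a distribution has $\lambda_2(S)=\dots=\lambda_i(S)$, all equal to the original $\lambda_2(S)$.
- **(P3)** The quantity $\sum_{i\ge1}\lambda_i(S)^2$ is multiplicative.

### A.1 Proof of Theorem 2

We use the following inequality of Hoeffding (1948). Let $f$ be a square-integrable function of $n$ i.i.d. variables, and let $U$ be its average over all injective $n$-tuples from $t\ge n$ such variables. Then $\operatorname{Var}U\le(n/t)\operatorname{Var}f$. The usual statement is for symmetric $f$, but symmetrizing $f$ preserves $U$ and does not increase $\operatorname{Var}f$.

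Let $x=\lambda_i(n)$. We may assume $x>0$. Fix a mask $S$ of size $n$, and let $V$ be the span of the first $i$ eigenfunctions of $B_S^*B_S$. For $0\ne f\in V$, put $\bar f=\mathbb E[f\mid\theta]$. Conditional independence gives $B_Sf=\mathbb E[\bar f\mid X_{S^c}]$, and so

$$\|\bar f\|^2\ge\|B_Sf\|^2\ge x\|f\|^2>0.$$

For a set $T$ of $t\ge n$ positions, let $U_Tf$ be the average of $f$ over injective $n$-tuples of patches in $T$. Then $\mathbb E[U_Tf\mid\theta]=\bar f$, so $U_T$ is injective on $V$. Applying Hoeffding's inequality conditionally on $\theta$, we get

$$\|U_Tf\|^2\le\|\bar f\|^2+\frac nt\big(\|f\|^2-\|\bar f\|^2\big)\le\Big(1+\frac nt\cdot\frac{1-x}x\Big)\|\bar f\|^2=\frac{\|\bar f\|^2}{\phi_{t/n}(x)}.$$

Now let $|T|=m$. Given $\theta$, the variables $U_Tf$ and $U_{T^c}f$ are independent with mean $\bar f$. Hence $\langle B_TU_Tf,U_{T^c}f\rangle=\|\bar f\|^2$. By the Cauchy–Schwarz inequality,

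$$\frac{\|B_TU_Tf\|^2}{\|U_Tf\|^2}\ge\frac{\|\bar f\|^4}{\|U_Tf\|^2\,\|U_{T^c}f\|^2}\ge F_{n,m}(x).$$

The space $U_TV$ has dimension $i$, so the Courant–Fischer theorem gives (1). ∎

### A.2 Proof of Theorem 3

Necessity follows from Theorem 2 and continuity. For sufficiency, let $\mathcal C$ be the closure of the set of curves $(\lambda_2(n))_{n\le h}$ of latent models. The main step is the following construction.

**Lemma 8.** *Let $a>0$, and let $0\le b_1\le\dots\le b_{K-1}$ be integers. Put $\tau_t=tb_t/(2a+tb_t)$. Then the curve $(\tau_n\tau_{K-n})_{n\le h}$ belongs to $\mathcal C$.*

*Proof.* **Step 1: the model.** Fix a large $N$ and draw $\mu\sim\mathrm{Beta}(a,a)$. For each location $z\in[N]$, let $y_z$ be a string of $b_{K-1}$ bits. Given $\mu$, all these bits are i.i.d. Bernoulli$(\mu)$.

For $Z\subseteq[N]$ with $1\le|Z|\le K-1$, let $Y_Z$ list the first $b_{|Z|}$ bits of each $y_z$, $z\in Z$. We split $Y_Z$ among the members of $Z$ by additive secret sharing (Benaloh and Leichter, 1988). Let $\omega_Z=(\omega_{Z,z})_{z\in Z}$ be uniform among tuples of binary strings, each as long as $Y_Z$, that sum to zero modulo 2. The $\omega_Z$ are independent of each other and of $(\mu,y)$. Define shares and records by

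$$s_{Z,z}=\omega_{Z,z}+\mathbf 1[z=\min Z]\,Y_Z\pmod 2,\qquad \xi_z=(s_{Z,z})_{Z\ni z}.$$

Set $\theta=(\mu,y,\omega)$. The patches are $X_l=(z_l,\xi_{z_l})$, where $z_1,\dots,z_K$ are i.i.d. uniform on $[N]$ and independent of $\theta$. This is a latent model with a finite vocabulary.

For $A\subseteq[N]$ with $1\le|A|\le K-1$, we have the following property.

> $(\ast)$ The records $(\xi_z)_{z\in A}$ determine $Y_A$, and their conditional law given $(\mu,y)$ depends only on $Y_A$.

Indeed, the shares of $Y_A$ sum to $Y_A$. Given $(\mu,y)$, shares for different sets $Z$ are independent. If $Z\not\subseteq A$, then $A$ holds a proper subset of the shares of $Y_Z$, and these are jointly uniform. If $Z\subseteq A$, the shares are uniform subject to having sum $Y_Z$. This sum is a function of $Y_A$ because $b_{|Z|}\le b_{|A|}$.

**Step 2: only $\mu$ links the views.** For a function $f$ of $t\le K-1$ patches, put $C_tf=\mathbb E[f\mid\theta]$ and $D_tf=\mathbb E[f\mid\mu]$. We claim that

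$$\|C_tf-D_tf\|^2\le\frac{K^2}N\|f\|^2.\tag{2}$$

Condition on $\mu$, so that all the variables $y_z$ and $\omega_Z$ are independent. For $\mathbf z\in[N]^t$, let $f_{\mathbf z}$ be $f$ evaluated on the patches at these locations. Take its Efron–Stein decomposition

$$f_{\mathbf z}=\sum_Jf_{\mathbf z,J},\qquad f_{\mathbf z,J}=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E[f_{\mathbf z}\mid\mu,J'],$$

where $J$ ranges over sets of these variables. Components with different $J$ are orthogonal. For each nonempty $J$, we find a set $W_J$ of at most $K$ locations such that $f_{\mathbf z,J}=0$ whenever $\mathbf z$ avoids $W_J$.

- If $J$ contains some $\omega_Z$, fix one and let $W_J=Z$. When $\mathbf z$ avoids $Z$, the function $f_{\mathbf z}$ does not involve $\omega_Z$.
- Otherwise, fix $y_z\in J$ and let $W_J=\{z\}$. Here $f_{\mathbf z,J}$ is also the $J$-component of $\mathbb E[f_{\mathbf z}\mid\mu,y]$. By $(\ast)$, this function does not involve $y_z$ when $\mathbf z$ avoids $z$.

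A uniform $\mathbf z$ meets $W_J$ with probability at most $K^2/N$. The Cauchy–Schwarz inequality therefore gives, pointwise,

$$(\mathbb E_{\mathbf z}f_{\mathbf z,J})^2\le\frac{K^2}N\,\mathbb E_{\mathbf z}f_{\mathbf z,J}^2.$$

We have $C_tf-D_tf=\sum_{J\ne\emptyset}\mathbb E_{\mathbf z}f_{\mathbf z,J}$. Taking expectations and summing over $J$ proves (2).

Now let $|S|=n$, and let $f$ and $g$ be functions of the two views. Then

$$\langle B_Sf,g\rangle=\langle C_nf,C_{K-n}g\rangle=\langle D_nf,D_{K-n}g\rangle+\langle(C_n-D_n)f,(C_{K-n}-D_{K-n})g\rangle.$$

By (2), we conclude that

$$\|B_S-D_{K-n}^*D_n\|\le K^2/N.\tag{3}$$

**Step 3: the remaining spectrum.** Let $H$ be the number of ones among $M$ Bernoulli$(\mu)$ bits. Define the self-adjoint operator $Q_Mu=\mathbb E[\mathbb E[u(\mu)\mid H]\mid\mu]$ on $L^2(\mu)$. We recall its diagonalization (Diaconis et al., 2008). We have

$$\mathbb E[\mu^d\mid H]=\prod_{l=0}^{d-1}\frac{a+H+l}{2a+M+l},\qquad \mathbb E\Big[\prod_{l=0}^{d-1}(H-l)\,\Big|\,\mu\Big]=\mu^d\prod_{l=0}^{d-1}(M-l).$$

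So $Q_M$ preserves the polynomials of degree at most $d$, for each $d$. It is therefore diagonal in the orthogonal polynomials of $\mathrm{Beta}(a,a)$. Comparing leading coefficients, its eigenvalue in degree $d$ is

$$q_{M,d}=\prod_{l=0}^{d-1}\frac{M-l}{2a+M+l}.$$

These eigenvalues are nonnegative and nonincreasing in $d$, and $q_{M,0}=1$.

Let $A$ be the set of locations of $t$ patches. By $(\ast)$, the posterior of $\mu$ given the patches is its posterior given the $|A|b_{|A|}$ bits of $Y_A$. Thus $D_tD_t^*=\mathbb E_A\,Q_{|A|b_{|A|}}$. These operators are diagonal in the same basis, with eigenvalues $\bar q_{t,d}=\mathbb E_A\,q_{|A|b_{|A|},d}$.

The nonzero squared singular values of $D_{K-n}^*D_n$ are the nonzero eigenvalues of $(D_nD_n^*)(D_{K-n}D_{K-n}^*)$. The second largest squared singular value is therefore $\bar q_{n,1}\bar q_{K-n,1}$. As $N\to\infty$, we have $\Pr(|A|=t)\to1$, so $\bar q_{t,1}\to\tau_t$. By (3) and Weyl's inequality for singular values, $\lambda_2(n)\to\tau_n\tau_{K-n}$. ∎

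We now finish the proof of Theorem 3. For $j\le h$ and $x\in[0,1]$, define

$$e^{j,x}(n)=\begin{cases}0,&n<j,\\ x,&n=j,\\ F_{j,n}(x),&j<n\le h.\end{cases}\tag{4}$$

We claim that $e^{j,x}\in\mathcal C$. By continuity, we may assume $0<x<1$.

If $j<K/2$, apply Lemma 8 with $2a=j(1-x)/x$ and

$$b_t=0\ \ (t<j),\qquad b_t=1\ \ (j\le t<K-j),\qquad b_t=L\ \ (t\ge K-j).$$

In the first range $\tau_t=0$, and in the second $\tau_t=\phi_{t/j}(x)$. In the third, $\tau_t\to1$ as $L\to\infty$. This gives (4). If $j=K/2$, take $b_t=\mathbf 1[t\ge j]$ and choose $a$ so that $\tau_j=\sqrt x$.

By (P1), $\mathcal C$ is closed under pointwise maxima. The assumed inequalities give $\ell_n=\max_je^{j,\ell_j}(n)$ for every $n$, so $\ell\in\mathcal C$. Finally, (P2) transfers the result from $\lambda_2$ to $\lambda_i$. ∎

### A.3 Proof of Corollary 4

Put $c=1/(2-2\rho)>1$ and $F=F_{n,K/2}=\phi_c^2$. For $0<x<1$,

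$$F(x)\ge x\iff c\sqrt x\ge1-x+cx\iff c\sqrt x\,(1-\sqrt x)\ge1-x\iff(c-1)\sqrt x\ge1.$$

The last condition is $x\ge\lambda^*(\rho)$. Together with $F(1)=1$, Theorem 2 gives (a). The curve $e^{n,x}$ in (4), combined with (P2), gives (b).

The function $F$ is an increasing bijection of $[0,1]$. Theorem 2 says that $\lambda_i(n)\le F^{-1}(\lambda_i(K/2))$, and the curves $e^{n,x}$ show that equality is approached at every value. Since $F'(1)=2/c=4(1-\rho)$, part (c) follows. ∎

### A.4 Proof of Theorem 5

We first construct weights that single out one pair of complementary masks.

**Lemma 9.** *For every mask $S$, there are positive weights $w_1,\dots,w_K$ such that the solutions of $\sum_l\nu_lw_l=1$ in nonnegative integers are exactly $\nu=\mathbf 1_S$ and $\nu=\mathbf 1_{S^c}$. These weights sum to $2$, and $\min_lw_l<2/K$.*

*Proof.* Draw $(w_l)_{l\in S}$ and $(w_l)_{l\notin S}$ independently and uniformly from their probability simplices. For fixed $\nu$, the affine function $\sum_l\nu_lw_l-1$ is almost surely nonzero unless it vanishes identically. It vanishes identically exactly when $\nu$ is constant on $S$ and on $S^c$, with the two constants summing to one. There are countably many $\nu$, so almost every draw works.

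Since $K\ge3$, one side contains two positions. Their weights must differ, as otherwise there would be another solution. Hence the minimum weight is below the average $2/K$. ∎

**Part (a).** Apply Lemma 9 to a mask of size $j$. Let $0<\delta<1$ and $\Gamma=\sum_l\delta^{w_l}$. The class $\theta\in\{0,1\}$ has prior $\pi=\Pr(\theta=1)$ given by $\pi/(1-\pi)=\delta^2$. The patch values are $0,1,\dots,K$, and for $l\ge1$,

$$\Pr(X_1=l\mid\theta=1)=\delta^{w_l}/\Gamma,\qquad \Pr(X_1=l\mid\theta=0)=\delta^{3w_l}/\Gamma.$$

The remaining mass in class $0$ is placed on the value $0$.

Let $u=(\theta-\pi)/\sqrt{\pi(1-\pi)}$. For functions $f,g$ of the two views, conditional independence gives

$$\mathbb E[fg]=\mathbb Ef\,\mathbb Eg+\langle f,u\rangle\langle g,u\rangle.$$

Hence $\lambda_3(n)=0$ and $\lambda_2(n)=\tau_n\tau_{K-n}$, where

$$\tau_t=\|\mathbb E[u\mid X_{[t]}]\|^2=\frac{\mathbb E[\Pr(\theta=1\mid X_{[t]})\mid\theta=1]-\pi}{1-\pi}.$$

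A word in $[K]^t$ of total weight $W$ has probability $\delta^W\Gamma^{-t}$ in class $1$, and its posterior odds are $\delta^{2-2W}$. As $\delta\to0$, it follows that

$$\mathbb E[\Pr(\theta=1\mid X_{[t]})\mid\theta=1]=\delta\Gamma^{-t}\sum_{\text{words}}\frac1{\delta^{1-W}+\delta^{W-1}}=\delta\Gamma^{-t}\Big(\frac{c_t}2+o(1)\Big).$$

Here $c_t$ counts the words of length $t$ and weight exactly one. By Lemma 9, $c_t>0$ exactly when $t\in\{j,K-j\}$. Since $\Gamma\to0$ and $\pi<\delta^2$, the terms involving $\pi$ are negligible, and

$$\lambda_2(n)=\delta^2\Gamma^{-K}\Big(\frac{c_nc_{K-n}}4+o(1)\Big).$$

Finally, $\delta^2\Gamma^{-K}\le\delta^{2-K\min_lw_l}\to0$. This proves (a).

**Part (b).** Let $\lambda_2^{(j)}$ denote the eigenvalue of the model built in (a) for the index $j$. For each $j\le h$, take

$$L_j=\Big\lfloor\log(1+r_j)\big/\lambda_2^{(j)}(j)^2\Big\rfloor$$

copies of that model, and form the product of all the copies. By (P3) and part (a), as $\delta\to0$,

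$$\sum_{i\ge1}\lambda_i(n)^2=\prod_{j\le h}\big(1+\lambda_2^{(j)}(n)^2\big)^{L_j}\longrightarrow1+r_n.$$

By (P1), $\lambda_2(n)\to0$. Thus $R_k(n)\to r_n$ for each fixed $k\ge1$.

For the last assertion, start from the targets $r_n/2$ and append the same independent fair bit to every patch. This bit is the label. It doubles the multiplicity of each nonzero eigenvalue, so $R_k(n)\to r_n$ for $k\ge2$. ∎

### A.5 Proof of Theorem 6

**Part (a).** After a small perturbation, we may assume that all prescribed values are below one. Introduce one letter $a$ for each unordered pair $\{S,S^c\}$ and each nonzero entry of $\Lambda(S)$. Call that entry $x_a$. Let $w_{a,1},\dots,w_{a,K}$ be the weights of Lemma 9 for $S$, and choose $c_a>0$ with $c_a/(1+c_a)=\sqrt{x_a}$.

For small $\delta$, let $q$ be the distribution with independent patches in which position $l$ shows letter $a$ with probability $\delta^{w_{a,l}}$, and shows a blank otherwise. Define

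$$p=q+\delta\sum_ac_a\mathbf 1_{(a,\dots,a)}.$$

Normalizing $p$ does not change the entries $p(u,v)/\sqrt{p(u)p(v)}$, so we leave it unnormalized.

Fix a mask $T$. The contribution of $q$ to the entry of $B_T$ at $(u,v)$ is

$$\frac{q(u)q(v)}{\sqrt{p(u)p(v)}}\le\sqrt{q(u)q(v)}.$$

As $\delta\to0$, this contribution tends to one if both views are entirely blank, and to zero otherwise.

Let $W=\sum_{l\in T}w_{a,l}$. The point mass at $(a,\dots,a)$ contributes to a single entry, by the amount

$$\frac{c_a\delta}{\sqrt{(\delta^W+c_a\delta)(\delta^{2-W}+c_a\delta)}}=\frac{c_a}{\sqrt{(\delta^{W-1}+c_a)(\delta^{1-W}+c_a)}}.$$

This equals $\sqrt{x_a}$ if $W=1$, and tends to zero otherwise. By Lemma 9, $W=1$ exactly when $a$ was introduced for $\{T,T^c\}$.

Thus $B_T$, whose dimensions do not depend on $\delta$, converges to a matrix with at most one nonzero entry in each row and column. The nonzero squared singular values of the limit are $1$ and the nonzero entries of $\Lambda(T)$. There are finitely many masks, so (a) follows.

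**Part (b).** We use the inner product function, as in Chor and Goldreich (1988). Fix a pair $\{S,S^c\}$. Let patch $l$ consist of a bit $v_l$ and vectors $u_{l,l'}\in\mathbb F_2^d$ for $l'\ne l$. Let $\mathcal E$ be the set of pairs $\{l,l'\}$ that lie on the same side of $\{S,S^c\}$. Relative to the uniform distribution, give the sample the density $1+\sqrt{\ell_S}\,\chi$, where

$$\chi=(-1)^{\sum_lv_l+\sum_{\{l,l'\}\in\mathcal E}\langle u_{l,l'},u_{l',l}\rangle}.$$

Averaging over any one $v_l$ annihilates $\chi$, so every view is uniform. On centered functions, $B_T$ is $\sqrt{\ell_S}$ times the operator with kernel $\chi$.

Up to signs that depend on one view only, this kernel is a tensor product with one factor $(-1)^{\langle u,u'\rangle}$ for each pair in $\mathcal E$ separated by $T$. The characters of $\mathbb F_2^d$ are orthogonal, so each such factor has norm $2^{-d/2}$. If $T$ separates $s$ pairs, we obtain $\lambda_2(T)=\ell_S2^{-ds}$. Moreover, $s=0$ exactly when $T\in\{S,S^c\}$.

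Take the product over all pairs $\{S,S^c\}$, let $d\to\infty$, and apply (P1) and (P2). ∎

### A.6 Proof of Theorem 7

**The inequality.** Let $\mathcal H$ be the span of the centered coordinates, with covariance as its inner product. Let $\mathcal H_S$ be the span of the coordinates of $X_S$. Nonsingularity gives $\mathcal H=\mathcal H_S\oplus\mathcal H_{S^c}$. Let $P_S$ be the projection onto $\mathcal H_S$ along $\mathcal H_{S^c}$, so that $P_S=\sum_{l\in S}P_{\{l\}}$.

We use the standard relation between oblique projections and angles (see Szyld, 2006). In the orthogonal decomposition $\mathcal H_S\oplus\mathcal H_S^\perp$, there is an operator $G$ with

$$P_S=\begin{pmatrix}I&G\\0&0\end{pmatrix},\qquad \mathcal H_{S^c}=\{(-Gv,v):v\in\mathcal H_S^\perp\}.$$

The largest squared canonical correlation is

$$\max_{v\neq0}\frac{\|Gv\|^2}{\|Gv\|^2+\|v\|^2}=\frac{\|G\|^2}{1+\|G\|^2}.$$

Hence, with $N_S=P_S-P_S^*$,

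$$\kappa(S)=\|G\|^2=\|N_S\|^2.\tag{5}$$

The operator $N_S$ is additive in $S$. For $|S|=n+1$, this gives

$$\frac{N_S}{n+1}=\frac1{n+1}\sum_{l\in S}\frac{N_{S\setminus\{l\}}}n.$$

By convexity of the squared norm and averaging over $S$, we get $\kappa(n+1)/(n+1)^2\le\kappa(n)/n^2$. Symmetry follows from $\lambda_2(S)=\lambda_2(S^c)$.

**The converse.** Let $0\ne c\in\mathbb R^K$ have coordinate sum zero, and write $c(S)=\sum_{l\in S}c_l$. The vectors $u=\mathbf 1/\sqrt K$ and $v=c/\|c\|$ are orthonormal. Put $\gamma=L\sqrt K\|c\|$. Let $M$ be the positive definite matrix with eigenvalue $\sqrt\gamma$ on $u$, eigenvalue $1/\sqrt\gamma$ on $v$, and eigenvalue $1$ on their orthogonal complement.

Take scalar Gaussian patches with covariance $M^2$. The map $X_l\mapsto Me_l$ identifies $\mathcal H$ isometrically with $\mathbb R^K$. Under this identification, $P_S=M\operatorname{diag}(\mathbf 1_S)M^{-1}$. As $L\to\infty$, we have $M=\sqrt\gamma\,uu^\top+O(1)$ and $M^{-1}=\sqrt\gamma\,vv^\top+O(1)$. Therefore $P_S/L\to c(S)\,uv^\top$, and (5) gives

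$$\kappa(S)/L^2\to c(S)^2.$$

For each mask $T$, with $m=|T|$, apply this construction to

$$c^T=\sqrt{r_m}\Big(\frac{\mathbf 1_T}m-\frac{\mathbf 1_{T^c}}{K-m}\Big).$$

Let $|S|=n$. Using $c^T(S)=-c^T(S^c)$, we find

$$c^T(S)\le\sqrt{r_m}\,\min\Big\{\frac nm,\frac{K-n}{K-m}\Big\}\le\sqrt{r_n}.$$

For $n\le m$, the last step is the monotonicity of $r_n/n^2$. For $n>m$, it is the same property at $K-n<K-m$, together with symmetry. Applying the bound to $S^c$ as well gives $|c^T(S)|\le\sqrt{r_n}$, with equality when $T=S$.

By (P1), the product over all masks $T$ satisfies $\kappa(S)/L^2\to\max_Tc^T(S)^2=r_{|S|}$. ∎

## References

- J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.
- R. C. Bradley. *Introduction to Strong Mixing Conditions*. Kendrick Press, 2007.
- Y. Cai and J. Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.
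- Y. Chang and Q. Chen. On the maximal correlation of some stochastic processes. arXiv:2411.17109, 2024.
- B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.
- P. Csáki and J. Fischer. On the general notion of maximal correlation. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 1963.
- A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
- P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 2008.
- M. Dong et al. Understanding and enhancing mask-based pretraining towards universal representations. arXiv:2509.21650, 2025.
- B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.
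- J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- K. He et al. Masked autoencoders are scalable vision learners. *CVPR*, 2022.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
- A. N. Kolmogorov and Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, 1960.
- L. Kong et al. Understanding masked autoencoders via hierarchical latent variable models. *CVPR*, 2023.
- Y. Li et al. Promises and pitfalls of generative masked language modeling: Theoretical framework and practical guidelines. arXiv:2407.21046, 2024.
- J. S. Liu, W. H. Wong, and A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.
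- M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 2007.
- J. Medina Moreira, L. Bardone, and L. Zdeborová. The hidden advantage of mask resampling: A theory of masked autoencoders. arXiv:2610.01578, 2026.
- D. B. Szyld. The many proofs of an identity on the norm of oblique projections. *Numerical Algorithms*, 2006.
- R. Zhai, B. Liu, A. Risteski, Z. Kolter, and P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*, 2024.
- Q. Zhang, Y. Wang, and Y. Wang. How mask matters: Towards theoretical understandings of masked autoencoders. *NeurIPS*, 2022.
- Q. Zhang, R. Zhou, Y. Wang, and Y. Wang. A theoretical framework for masked pretraining (MPT). *Journal of Machine Learning Research*, 27, 2026. arXiv:2609.06460.
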